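# The Optimal Noise in Noise-Contrastive Learning Follows from Pythagoras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-Contrastive Estimation (NCE) fits a density by classifying data against noise, and its accuracy depends on the noise chosen. Chehab, Gramfort and Hyvärinen (2022) identified the noise that minimizes the asymptotic mean-squared error in two limits: noise close to the data, and a noise-data ratio tending to infinity. Their proof runs a separate chain of second-order matrix expansions for each limit. We replace both chains by one orthogonal projection, which gives an explicit inequality valid at every ratio. The two limits follow from this inequality, and the optimal noise follows from Cauchy–Schwarz. No moment condition is needed beyond a finite, invertible Fisher information.

## 1 Introduction

Fitting a parametric density can be turned into a classification problem: draw artificial samples from a known noise distribution, and learn to tell them from the data. This is the principle of NCE (Gutmann and Hyvärinen, 2012). The user is free to choose the noise, and the choice affects the variance of the estimator.

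A natural guess is that the noise should imitate the data. Theorem 1 of Chehab et al. (2022) says otherwise. In two limits, the best noise is the data density reweighted by a norm of the Fisher score. The formula is short, but its derivation takes several pages of expansions.

This note makes two points:

1. The whole theorem can be proved in under a page, with no Taylor expansion and no calculus of variations.
2. The short proof also controls the exact asymptotic variance. It shows that the reweighted noise improves on the data distribution at every noise-data ratio.

Section 2 recalls the setting and earlier work, Section 3 states the results, and Section 4 discusses their scope. The complete proof of the main theorem is Section A of the Supplementary Material. Sections B and C prove complements that it does not use.

**Notation.** The data density $p_d=p_{\theta^*}$ belongs to a normalized family with parameter $\theta\in\mathbb R^k$. Expectations $\mathbb E$ are under $p_d$, and $|\cdot|$ is the Euclidean norm. The score $g=\nabla_\theta\log p_\theta|_{\theta^*}$ has mean zero, and the Fisher information $I_F=\mathbb E[gg^\top]$ is finite and invertible. We put
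$$s=I_F^{-1}g,\qquad Z=\mathbb E|s|\in(0,\infty).$$

A *noise* is any probability density $p_n$ that is positive almost everywhere on $\{p_d>0,\ g\neq0\}$. We write
$$r=\frac{p_d}{p_n}=1+\epsilon .$$
Where $g=0$ the ratio $r$ may be infinite, and we use the convention $0\cdot\infty=0$. Densities that agree almost everywhere are identified.

## 2 Background

### 2.1 Definition of NCE

Take $T_d$ samples from $p_d$ and $T_n=\nu T_d$ samples from $p_n$, for a total budget $T=T_d+T_n$. NCE estimates $\theta$ by logistic regression, modelling the probability that a point is a data point as $p_\theta/(p_\theta+\nu p_n)$.

### 2.2 Asymptotic analysis

Define
$$w=\frac{\nu}{\nu+r},\qquad m=\mathbb E[wg],\qquad I=\mathbb E[wgg^\top]. \tag{1}$$
The matrix $I$ is invertible, because $w>0$ wherever $g\ne0$. Under their consistency conditions, Gutmann and Hyvärinen (2012, Theorem 3) show that $\sqrt{T_d}(\hat\theta-\theta^*)$ is asymptotically centered normal with the covariance $\Sigma$ below. This gives the asymptotic mean-squared error (MSE):
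$$\Sigma=I^{-1}-\frac{\nu+1}{\nu}I^{-1}mm^\top I^{-1},\qquad \mathrm{MSE}(p_n)=\frac{\nu+1}{T}\operatorname{tr}\Sigma. \tag{2}$$
As in Chehab et al. (2022), formula (2) defines the objective. We use no other fact about NCE.

It is convenient to separate off the Cramér–Rao term:
$$\mathrm{MSE}(p_n)=\frac{\nu+1}{T}\operatorname{tr}I_F^{-1}+\frac{\nu+1}{\nu T}\,G_\nu(p_n),\qquad G_\nu(p_n):=\nu\operatorname{tr}(\Sigma-I_F^{-1}). \tag{3}$$
Minimizing the MSE over $p_n$ is the same as minimizing $G_\nu$. We will compare $G_\nu$ with
$$J(p_n):=\mathbb E\big[r|s|^2\big]=\int \frac{p_d^2\,|I_F^{-1}g|^2}{p_n}\ \in(0,\infty]. \tag{4}$$

### 2.3 Previous work

Pihlaja et al. (2010, Theorem 4) found the same form of optimal noise for an importance-sampling estimator, whose variance depends on the noise only through $J$. Minimizing such a functional by Cauchy–Schwarz is the classical argument for optimal importance sampling (Kahn and Marshall, 1953; Owen, 2013, Chapter 9).

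Chehab et al. (2022) obtained the result for NCE. In each limit they expand $w$, $m$, $I$, $I^{-1}$ and $I^{-1}mm^\top I^{-1}$ to second order. They find that the first term of the MSE that depends on the noise is a multiple of $J$, and optimize it with a Lagrange multiplier. A later paper treats unnormalized models (Chehab et al., 2023). The survey of Martino (2026) refers to these two papers for the question, and we know of no shorter earlier proof.

The closest precedents for our argument concern models with a free normalizing constant. For these, Riou-Durand and Chopin (2018, Theorem 5) and Uehara et al. (2018, Theorem 3) show that NCE has asymptotic variance no larger than importance sampling. The bound $G_\nu\le J$ below is the normalized counterpart of their result. Riou-Durand and Chopin also remark that the two variances should be close when $\nu$ is large or the noise is near the data, and leave the sharpness of their bound open.

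Our tool is the projection argument familiar from the Gauss–Markov theorem (Aitken, 1935). What we add is that the same projection bounds $J-G_\nu$ from above, by a quantity that is negligible in both limits.

## 3 Optimizing noise in NCE

### 3.1 Theory

The following is Theorem 1 of Chehab et al. (2022), with the meaning of each limit written out.

**Theorem 1.** *The noise-dependent part $G_\nu$ of the MSE reduces to $J$ in both of the following limits.*

*(i) Noise close to the data. If $\nu>0$ is fixed and $|\epsilon|\le\eta$, then $G_\nu(p_n)=J(p_n)+O(\eta^2)$, uniformly in $p_n$.*

*(ii) All-noise limit. For every noise $p_n$, we have $G_\nu(p_n)\to J(p_n)$ as $\nu\to\infty$.*

*The minimum of $J$ over all noises is $Z^2$, and it is attained only at*
$$p_n^{\rm opt}(x)=\frac1Z\,p_d(x)\,\big|I_F^{-1}g(x)\big|. \tag{5}$$

In case (i), $J(p_n)=\operatorname{tr}I_F^{-1}+\mathbb E[\epsilon|s|^2]$ is exactly the first-order approximation of $G_\nu$ in $\epsilon$. In both cases, then, $p_n^{\rm opt}$ minimizes the leading noise-dependent term of the MSE over all noises. This is the sense of optimality in the original proof.

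The proof rests on one inequality. For every $\nu>0$ and every noise with $J(p_n)<\infty$,
$$\boxed{\;0\ \le\ J(p_n)-G_\nu(p_n)\ \le\ \Big(2+\frac1\nu\Big)\,\mathbb E\Big[\frac{\epsilon^2}{\nu+r}\,|s|^2\Big].\;} \tag{6}$$
It also explains why the two limits have the same answer: the first makes the numerator small, and the second makes the denominator large.

### 3.2 Consequences

The density $p_n^{\rm opt}$ is usually far from $p_d$, so an expansion around $p_d$ cannot evaluate its MSE. Inequality (6) does apply to it, and gives comparisons for the untruncated objective (2).

**Corollary 1.** *(a) Every noise $p_n\neq p_n^{\rm opt}$ has strictly larger MSE than $p_n^{\rm opt}$ for all sufficiently large $\nu$.*

*(b) For every $\nu>0$,*
$$\mathrm{MSE}(p_d)-\mathrm{MSE}(p_n^{\rm opt})\ \ge\ \frac{\nu+1}{\nu T}\operatorname{Var}|s|, \tag{7}$$
*and the left side tends to $\operatorname{Var}|s|/T$ as $\nu\to\infty$.*

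*(c) Fix $\nu>0$. If $p_n^{\rm opt}\ne p_d$, then $p_n^{\rm opt}$ has strictly smaller MSE than every noise with $\sup|\epsilon|$ sufficiently small.*

The limit in (b) is the gap formula of Chehab et al. (2022), who observed the improvement at finite $\nu$ numerically. Their Theorem 2 concerns the asymptotic Kullback–Leibler error $\operatorname{tr}(\Sigma I_F)/(2T_d)$. It follows by a change of coordinates.

**Corollary 2.** *For the criterion $\operatorname{tr}(\Sigma I_F)$, the optimal noise in both limits is proportional to $p_d\,|I_F^{-1/2}g|$.*

### 3.3 Optimizing before taking the limit

Case (ii), like the original argument, takes the limit first and then optimizes. Under a mild condition, the opposite order gives the same answer.

**Theorem 2.** *Suppose that $g$ takes no nonzero value with positive $p_d$-probability. Then $\inf_{p_n}G_\nu(p_n)\to Z^2$ as $\nu\to\infty$. Moreover, noises that attain the infimum up to $o(1)$ converge to $p_n^{\rm opt}$ in $L^1$.*

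## 4 Discussion

The projection removes the need to invert a matrix series or to integrate remainder terms. This affects rigor as well as length. One coefficient in the original all-noise expansion is $\mathbb E[r^2g]$. For the mean of a standard Gaussian, this integral is not absolutely convergent at $p_n^{\rm opt}$ itself, where $r^2|g|=Z^2/|x|$. No such quantity appears in our proof.

A small example marks the scope of the statements. Let $p_\theta(x)=(1+\theta x)/2$ on $\{-1,1\}$, with $\theta^*=0$. Then $g(x)=x$, $I_F=Z=1$ and $p_n^{\rm opt}=p_d$. For the noise $(1+ax)/2$ with $|a|<1$, put $t=1-a^2$. Equations (1)–(3) give
$$I^{-1}=1+\frac{\nu+1}{\nu(1+\nu t)},\qquad I^{-1}m=\frac{a}{1+\nu t},\qquad G_\nu=\frac{t(\nu+1)^2}{(1+\nu t)^2}.$$
As Theorem 1 predicts, $G_\nu\to J=1/t$, which is minimal at $a=0$. Two further facts follow.

- At $\nu=1$, the value $G_1=4t/(1+t)^2$ is *maximal* at $a=0$. So case (i) is necessarily a first-order statement. It cannot be strengthened to exact minimality at fixed $\nu$, even locally.
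- For every $\nu$, $G_\nu\to0$ as $t\to0$. So the hypothesis of Theorem 2 cannot simply be dropped.

We do not address the conjectures of Chehab et al. (2022) on the limit $\nu\to0$.

## 5 Conclusion

The gap between the asymptotic variances of NCE and importance sampling is controlled by the residual of a least-squares problem. That residual is negligible when the noise is abundant or close to the data. In both limits, NCE therefore inherits the optimal noise of importance sampling.

---

# Supplementary Material

## A Optimal Noise for Estimating a Parameter: Proof of Theorem 1

Put $u=wI^{-1}g$, and use the weighted norm $\|f\|_*^2=\mathbb E[(\nu+r)|f|^2]$ on vector-valued functions. Since $(\nu+r)w=\nu$, we have $\|u\|_*^2=\nu\operatorname{tr}I^{-1}$. Also $\mathbb Eu=I^{-1}m$ and $\mathbb E|s|^2=\operatorname{tr}I_F^{-1}$. Hence the definition of $G_\nu$ reads
$$G_\nu=\|u\|_*^2-\nu\,\mathbb E|s|^2-(\nu+1)|\mathbb Eu|^2. \tag{8}$$
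Both $\mathbb E[sg^\top]$ and $\mathbb E[ug^\top]$ equal the identity matrix, so
$$\mathbb E[(s-u)\cdot Bg]=0\quad\text{for every }B\in\mathbb R^{k\times k}. \tag{9}$$

- **The projection.** Suppose $J<\infty$, so that $\|s\|_*^2=\nu\,\mathbb E|s|^2+J$ is finite. The space $V=\{wBg: B\in\mathbb R^{k\times k}\}$ contains $u$. By (9) and $(\nu+r)w=\nu$, the difference $s-u$ is orthogonal to $V$ in the weighted inner product. Thus $u$ is the orthogonal projection of $s$ onto $V$.

  Substitute Pythagoras' identity $\|u\|_*^2=\|s\|_*^2-\|s-u\|_*^2$ into (8), and use $\mathbb Es=0$:
  $$J-G_\nu=\|s-u\|_*^2+(\nu+1)\,\big|\mathbb E[s-u]\big|^2.$$
  This is nonnegative. It is at most $(2+1/\nu)\|s-u\|_*^2$, because $|\mathbb Ef|^2\le\mathbb E|f|^2\le\|f\|_*^2/\nu$. Finally, the projection $u$ is at least as close to $s$ as the element $\frac{\nu+1}{\nu+r}s$ of $V$:
  $$\|s-u\|_*^2\le\Big\|s-\frac{\nu+1}{\nu+r}\,s\Big\|_*^2=\mathbb E\Big[\frac{\epsilon^2}{\nu+r}\,|s|^2\Big].$$
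  This proves (6).

- **Limit (i).** If $|\epsilon|\le\eta$, then $J<\infty$ and the right side of (6) is at most $\eta^2(2\nu+1)\nu^{-2}\operatorname{tr}I_F^{-1}$.

- **Limit (ii).** The integrand in (6) tends to zero pointwise, and is at most $(1+r)|s|^2$ for $\nu\ge1$. If $J<\infty$, dominated convergence gives $G_\nu\to J$.

  For the case $J=\infty$, take $B=I_F^{-1}$ in (9) to get $\mathbb E[u\cdot s]=\mathbb E|s|^2$. Completing the square, as in the usual proof of the Cramér–Rao bound, rewrites (8) for any noise as
  $$G_\nu=\nu\,\mathbb E|u-\mathbb Eu-s|^2+\Big(\mathbb E[r|u|^2]-|\mathbb Eu|^2\Big). \tag{10}$$
  As $\nu\to\infty$, dominated convergence gives $I\to I_F$ and $m\to0$. So $u\to s$ pointwise and $\mathbb Eu\to0$, and Fatou's lemma gives $\liminf G_\nu\ge J=\infty$.

- **The minimizer.** By Cauchy–Schwarz,
  $$Z^2=\Big(\int p_d|s|\Big)^2\le\int\frac{p_d^2|s|^2}{p_n}\ \int p_n=J(p_n),$$
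  with equality if and only if $p_n$ is proportional to $p_d|s|$. ∎

## B Exact Comparisons and Estimating a Distribution: Proofs

*Proof of Corollary 1.* By (6), $G_\nu(p_n^{\rm opt})\le Z^2$ for every $\nu$.

(a) If $p_n\ne p_n^{\rm opt}$, then $G_\nu(p_n)\to J(p_n)>Z^2$.

(b) With $\epsilon=0$, inequality (6) gives $G_\nu(p_d)=\mathbb E|s|^2=Z^2+\operatorname{Var}|s|$. Now (3) gives (7). The limit follows from $G_\nu(p_n^{\rm opt})\to Z^2$.

(c) For $|\epsilon|\le\eta$ and $\eta\to0$, Theorem 1(i) gives $G_\nu(p_n)=Z^2+\operatorname{Var}|s|+O(\eta)$. The variance is positive unless $p_n^{\rm opt}=p_d$. ∎

*Proof of Corollary 2.* Section A uses only that $g$ is centered with finite, invertible covariance. Apply it to $I_F^{-1/2}g$ in place of $g$. Then $s$ becomes $I_F^{-1/2}g$, and $\Sigma$ becomes $I_F^{1/2}\Sigma I_F^{1/2}$, whose trace is $\operatorname{tr}(\Sigma I_F)$. ∎

## C Optimizing before Taking the Limit: Proof of Theorem 2

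Write $b=\mathbb Eu$ and $z=\mathbb E|u|$. Cauchy–Schwarz gives $\mathbb E[r|u|^2]\ge z^2\ge|b|^2$, so both terms of (10) are nonnegative. Together with (6), this shows $0\le\inf G_\nu\le Z^2$.

It therefore suffices to consider a sequence of pairs $(\nu,p_n)$ with $\nu\to\infty$ and $G_\nu(p_n)\le Z^2+o(1)$, and to show that $G_\nu(p_n)\to Z^2$ and $p_n\to p_n^{\rm opt}$ in $L^1$. Along such a sequence, (10) gives
$$u-b\to s\ \text{ in }L^2(p_d),\qquad \mathbb E[r|u|^2]\le|b|^2+O(1). \tag{11}$$

- **The mean $b$ tends to zero.** Suppose not. Pass to a subsequence on which $1/|b|\to\alpha\in[0,\infty)$ and $b/|b|\to\beta$, a unit vector. By (11), $u/|b|\to\alpha s+\beta$ in $L^2(p_d)$. By the hypothesis on $g$, this limit is nonzero almost surely.

  Since $1-w\le r/\nu$, (11) also gives
  $$\mathbb E\big[(1-w)\,|u|^2/|b|^2\big]=O(1/\nu)\to0.$$
  Along a further subsequence, both $u/|b|\to\alpha s+\beta$ and $(1-w)|u|^2/|b|^2\to0$ hold almost surely. Hence $w\to1$ almost surely. Dominated convergence then gives $I\to I_F$ and $m\to0$, so $b=I^{-1}m\to0$. This is a contradiction.

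- **Convergence of the noise.** We now have $u\to s$ in $L^2(p_d)$, and so $z\to Z$. By Cauchy–Schwarz and (10),
  $$\Big(\int\big|\,p_d|u|-zp_n\big|\Big)^2\le\int\frac{(p_d|u|-zp_n)^2}{p_n}=\mathbb E[r|u|^2]-z^2\le G_\nu(p_n)+|b|^2-z^2 .$$
  The right side is thus nonnegative, and it equals $G_\nu(p_n)-Z^2+o(1)\le o(1)$. So $G_\nu(p_n)\to Z^2$, and the left side tends to zero. Since $p_d|u|\to Zp_n^{\rm opt}$ in $L^1$ and $z\to Z>0$, we conclude that $p_n\to p_n^{\rm opt}$ in $L^1$. ∎
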